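# Tight Composition for Plausibly Deniable SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Plausibly Deniable SGD (PD-SGD) samples one of $m$ mini-batches and adds Gaussian noise to its gradient. It applies the update only if about $T$ batches explain the result equally well, up to a likelihood factor $\alpha$. Its known privacy guarantee concerns one step, and composing it certifies a number of steps that scales with $T^2$.

We determine, up to constant factors, how many $(\varepsilon,\delta)$-differentially private steps such an algorithm can take. Provided $T$ and $m/T$ are not too small, the answer is
$$\frac{\varepsilon^2\,mT}{\alpha\ln(1/\delta)}\sqrt{1+\frac{\ln\alpha}{\ln(em/T)}}\;.$$
The unmodified algorithm attains this up to logarithmic factors. A new test removes these factors and inspects only an $O(\ln(1/\delta)/T)$ fraction of the batches. No test that accepts deniable gradients does better, even if it has memory and only the final model is published.

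## 1 Introduction

Bao et al. [3] proposed PD-SGD as a way to train private models without per-example clipping. Their main result (Lemmas 4 and 5 in [3]) gives one step the privacy parameters
$$\varepsilon_1=\ln\big(\beta(1+\alpha/t)\big),\qquad \delta_1=(1-\psi)\beta^{-(T-t)}/m .$$
Here $\beta$ and $\psi$ control the randomization of the test, and $1\le t<T$ is free. They treat a training run by advanced composition and leave stronger composition results open.

We resolve this question. The number of batches does not appear in $\varepsilon_1$, although one batch has a large effect only on the small share of outputs that it helps to explain. A second-moment analysis captures this and shows that privacy loss accumulates per *epoch* of $m$ steps.

Throughout, we write
$$L=\ln\frac1\delta,\qquad \Gamma=\sqrt{1+\frac{\ln\alpha}{\ln(em/T)}},\qquad K_0=\frac{\Gamma\,\varepsilon^2mT}{\alpha L}.$$

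Table 1: **Number of private steps**, up to constant factors. Section 5 gives the parameter range.

| Result | Test | Steps | Gradients per step |
|---|---|---|---|
| Bao et al. [3] | original | $\dfrac{\varepsilon^2T^2}{L(\alpha+L)^2}$ | $m$ |
| Theorem 1 | original | $\dfrac{\varepsilon^2mT}{L(\alpha+L^2\min\{\alpha,m/T\})}$ | $m$ |
| Theorem 2 | sampled | $K_0$ | $mL/T$ |
| Theorem 3 | any faithful test | at most $K_0$ | any |

For example, fix $\alpha$ and $\varepsilon$, take $\delta=m^{-2}$, and train for one epoch. The earlier analysis needs a threshold $T=\Omega(\sqrt m)$. Theorem 1 shows that $T=O(\ln^3m)$ suffices for the same algorithm.

## 2 Background & Related works

**PD-SGD.** A step receives a list $\mathfrak B$ of batches with gradients $g_B\in\mathbb R^d$. It picks a uniformly random seed batch $B$ and draws $\tilde g$ from the density $p(\cdot|B)$ of $\mathcal N(g_B,\sigma^2I)$. A test then decides whether to release $\tilde g$ or output $\perp$.

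Fix $\alpha=e^\gamma>1$. Two batches are *$\alpha$-similar* at $\tilde g$ if their densities at $\tilde g$ are within a factor $\alpha$. Bao et al. define three counts, each of which includes the seed.

- The *simple* count is the number of batches similar to the seed.
- The *bins* count is the number of batches sharing the seed's value of $\lfloor\log_\alpha p(\tilde g|\cdot)\rfloor$.
- The *clique* count is the largest size of a pairwise similar set containing the seed.

Given a count $\tau$, their test passes with probability $(1-\psi)\Pr(\tau+G\ge T)$, where $\Pr(G=i)=\frac{\beta-1}{\beta+1}\beta^{-|i|}$ for $i\in\mathbb Z$. The test and its one-step analysis descend from Bindschaedler et al. [4].

**Tests and ensembles.** The closest idea to our upper bounds appears in Hot PATE [8], which subsamples teachers and charges a teacher only for outputs it contributes to. Teachers who exhaust their budget are removed. Our tests never remove data, so their acceptance guarantee holds at every step.

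FriendlyCore [16] filters points by their number of neighbors. Rényi analyses are known for propose-test-release [17] and for partition selection [11]. Dagan and Kur [9] showed that reshaping the noise can remove logarithmic factors under composition. None of these works analyzes a likelihood-based test on a random seed.

**Techniques we borrow.** We compose by the moments method [1, 12] after discarding a rare event, as in [5]. The lower bound uses fingerprinting [6, 15], the derivative identity of [10], and the group-privacy argument of Steinke and Ullman [14]. Storing a training history in the final iterate is an idea of Annamalai [2]. The factor $\Gamma$ comes from the Gaussian perimeter of polytopes, studied by Nazarov [13].

## 3 Plausible Deniability for a Training Run

### 3.1 The Multi-Step Game

Call two lists *adjacent* if one has $m$ batches and the other results from replacing or inserting one batch. In each of $K$ steps, an adversary who has seen all earlier outputs chooses an ordered pair of adjacent lists with arbitrary gradients. A hidden bit, fixed for the whole run, selects which list is used.

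**Definition 1.** *The run is $(\varepsilon,\delta)$-private if, for every adversary, the two laws $P,P'$ of the output sequence satisfy $P(S)\le e^\varepsilon P'(S)+\delta$ for all events $S$.*

This includes the multi-step batch game of [3]. Conditioning on the random partitions shows that it implies $(\varepsilon,\delta)$-differential privacy (DP) for replacing one record.

For inserting a record, couple the shuffles by placing the new record at a uniform position and moving the displaced record to the end. If batches are formed by position modulo $m$, at most two of them change. This gives $(2\varepsilon,(1+e^\varepsilon)\delta)$-DP.

### 3.2 Faithful Tests

A test that rejects everything is private, so a lower bound needs a utility requirement. We allow a test to be any randomized rule that depends on the present and past batch gradients, seeds and noisy gradients.

**Definition 2.** *A test is $(T,\alpha)$-faithful if it passes with probability at least $1/4$ whenever the clique count is at least $T$. This must hold on every input, conditionally on the earlier outputs, the seed and $\tilde g$.*

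The original test is faithful under simple or clique counting when $\psi\le1/2$.

## 4 PD-SGD with Optimal Composition

Fix $0<\psi\le1/2$ and put $\omega=(1-\psi)/\psi$. The letters $c,C$ denote positive constants that depend at most on $\psi$ and may change from line to line.

### 4.1 Privacy Testing

For an integer $1\le h\le T/16$, define
$$w_h(\tau)=\begin{cases}h^{-2}\,4^{\tau-2h-1}&\tau\le2h,\\ h^{-2}(\tau-2h)^2&2h<\tau\le3h,\\ 1&\tau>3h.\end{cases}$$

> **SampledTest**$(\tilde g;\alpha,T,h,\psi)$
> 1. Keep each non-seed batch independently with probability $q=16h/T$.
> 2. Compute the clique count $\tau$ among the seed and the kept batches.
> 3. PASS with probability $(1-\psi)\,w_h(\tau)$.

The exponential part of $w_h$ keeps $\delta$ small. The quadratic part keeps the second moment of the privacy loss small.

### 4.2 Algorithmic Complexity

Only the seed and the kept batches need gradients. A step therefore evaluates at most $1+16hm/T$ batch gradients in expectation. The clique count is found by sorting their log-densities.

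### 4.3 Privacy-Utility Tradeoff

Our first result concerns the algorithm of [3] with no changes.

**Theorem 1.** *Use the original test with bins or clique counting, where $1\le t<T\le m$ and $\beta^T\ge2$. Let*
$$\kappa=\beta-1+\frac{\alpha\beta}t,\qquad \rho=2\omega\,\frac Km\left[\frac{2\alpha\beta}t+(\beta-1)^2\min\{(\alpha+1)T,\,2m\}\right].$$
*For every $\Lambda>0$, a run of $K$ steps is $(\varepsilon,\delta)$-private with*
$$\varepsilon=\rho+2\sqrt{\rho\Lambda}+\tfrac32\omega\kappa\Lambda,\qquad \delta=e^{-\Lambda}+(1+e^\varepsilon)\frac Km\,\beta^{-(T-t)} .$$
*The advantage in guessing the hidden bit is at most $\sqrt{\rho/2}+2(K/m)\beta^{-(T-t)}$.*

The next two results assume, for a sufficiently large $C$, that
$$0<\varepsilon\le1,\qquad 0<\delta\le T^{-2},\qquad 2\le T\le m,\qquad T\ge C(\alpha+L)L/\varepsilon. \tag{1}$$

**Theorem 2.** *Assume (1) and use SampledTest with $h=\lceil2L\rceil$.*

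*(a) A noisy gradient with simple count at least $T$ passes with probability at least $(1-\psi)(1-\delta)$. In particular, the test is faithful. A noisy gradient with simple count at most $T/48$ passes with probability at most $\delta$.*

*(b) Every run of $K\le cK_0$ steps is $(\varepsilon,\delta)$-private.*

**Theorem 3.** *Assume (1), $m\ge CT$ and $d\ge m/T$. For every $K>CK_0$ there is a smooth loss with the following property. Run PD-SGD for $K$ steps from $\theta_0=0$ on $m$ records, with batch size one and any $(T,\alpha)$-faithful test. Then the final model is not $(\varepsilon,\delta)$-DP under replacement of one record.*

The largest number of private steps is therefore $\Theta(K_0)$. This holds both for the adversary of Definition 1 and for an adversary who sees only the trained model.

## 5 Comparison

Table 1 assumes (1) and $\delta\le m^{-2}$. Its last row also needs the hypotheses of Theorem 3.

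**Earlier bound.** The requirement $\delta_1\le\delta$ forces $T\ln\beta\ge L/2-1$, so $\varepsilon_1\ge c(\alpha+L)/T$. Advanced composition gives a total of at least $\varepsilon_1\sqrt{2KL}$. This yields the first row.

**New bounds.** The second row is Theorem 1 with $t=\lceil T/2\rceil$, $\ln\beta=6L/T$ and $\Lambda=\ln(2/\delta)$. The third row exceeds the first by the factor
$$\Gamma\cdot\frac mT\cdot\frac{(\alpha+L)^2}{\alpha}.$$
Even when $T$ is comparable to $m$, this factor is at least $\max\{\alpha,4L\}$.

## 6 Conclusions

We have determined the worst-case number of private steps that plausible deniability testing allows, and given a test that attains it with fewer gradient evaluations.

The results have limitations. The constants in Theorems 2 and 3 are large, and we report no experiments. Theorem 1 does not cover simple counting or a deterministic threshold. Our bounds give no useful guarantee at the thresholds $T\in\{2,3\}$ used in the main experiments of [3]. The lower bound uses a non-convex loss and batch size one, so better bounds may hold for convex losses or for large hidden batches.

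## Road Map

- **Appendix A** lists the notation.
- **Appendix B** states the lemmas behind Theorems 1 and 2.
- **Appendix C** describes the construction behind Theorem 3.
- **Appendix D** contains all proofs.

## A Symbols

| Symbol | Meaning | Where |
|---|---|---|
| $m,\ T,\ \alpha=e^\gamma$ | Number of batches, threshold, similarity factor | Sections 1–2 |
| $L,\ \Gamma,\ K_0$ | $\ln(1/\delta)$, Gaussian factor, optimal run length | Section 1 |
| $\omega,\ h,\ q$ | $(1-\psi)/\psi$, scale of $w_h$, sampling rate | Section 4 |
| $F_{\mathfrak B}$ | Unnormalized density of released gradients | Appendix B |
| $\kappa,\ V,\ \zeta$ | Stability parameters | Appendix B |
| $R,\ \pi$ | Detection region and its Gaussian measure | Appendix C |

## B Privacy: Stability & Composition

Both the original test and SampledTest release gradients with a density of the form $(1-\psi)F_{\mathfrak B}/|\mathfrak B|$, where $F_{\mathfrak B}\le\sum_{B\in\mathfrak B}p(\cdot|B)$. If a test counts among all batches and passes with probability $(1-\psi)w(\tau)$, then
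$$F_{\mathfrak B}(g)=\sum_{B\in\mathfrak B}p(g|B)\,w\big(\tau(g,B,\mathfrak B)\big). \tag{2}$$
We write $\mathfrak B+B^\star$ for the list with $B^\star$ inserted, and we set $0/0=0$.

**Definition 3.** *The pair $(\mathfrak B,B^\star)$ is $(\kappa,V,\zeta)$-stable if $F_{\mathfrak B+B^\star}=F_{\mathfrak B}+a+b$ for functions $a,b\ge0$ with*
$$a\le\kappa F_{\mathfrak B},\qquad \int\frac{a^2}{F_{\mathfrak B}}\le V,\qquad \int b\le\zeta .$$

The parameters $\kappa$ and $\zeta$ express the one-step argument of [3, 4]. The improvement comes from $V$, which enters the privacy bound divided by $m$.

**Lemma 1.** *Suppose every pair with $|\mathfrak B|\le m$ is $(\kappa,V,\zeta)$-stable, where $\kappa,V\ge1/m$. Put $\rho=2\omega VK/m$. For every $\Lambda>0$, a run of $K$ steps is $(\varepsilon,\delta)$-private with*
$$\varepsilon=\rho+2\sqrt{\rho\Lambda}+\tfrac32\omega\kappa\Lambda,\qquad\delta=e^{-\Lambda}+(1+e^\varepsilon)K\zeta/m.$$
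*The advantage is at most $\sqrt{\rho/2}+2K\zeta/m$.*

**Lemma 2.** *Let $w:\{1,2,\dots\}\to(0,1]$ be non-decreasing, and put $\Delta(\tau)=w(\tau+1)-w(\tau)$. Suppose that $w(\tau+1)\le\beta w(\tau)$ and $\tau\Delta(\tau)^2\le Jw(\tau)$ for all $\tau$. Define $F$ by (2) with bins or clique counting. Then for every integer $t\ge1$, every pair is stable with*
$$\kappa=\beta-1+\frac{\alpha\beta}t,\qquad V=\frac{2\alpha\beta}t+2\min\big\{(\alpha+1)J,\ (\beta-1)^2|\mathfrak B|\big\},\qquad\zeta=w(t).$$

Lemma 2 holds for any noise densities. For Gaussian noise, likelihood ratios cannot concentrate near the extreme value $\alpha$ unless there are many batches. The next lemma exploits this.

**Lemma 3.** *Define $F$ by (2) with $w=w_h$ and clique counting. Every pair is stable with*
$$\kappa=3+\frac{4\alpha}h,\qquad V=\frac{C\alpha}h\min\left\{1,\sqrt{\frac{\ln(e+|\mathfrak B|/h)}\gamma}\right\},\qquad\zeta=4^{-h}.$$

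**Lemma 4.** *For SampledTest with $T\le m$, every pair with $|\mathfrak B|\le m$ is stable with*
$$\kappa=\frac{48h+64\alpha}T,\qquad V=\frac{C\alpha}{\Gamma T},\qquad\zeta=4^{-h}.$$

## C What Limits a Faithful Test?

Write $P_v=\mathcal N(v,I)$. We first place decoy gradients that make samples from $P_0$ deniable in a region which the decoys themselves rarely reach.

**Lemma 5.** *For all $N,m\ge1$ there are points $v_1,\dots,v_N,v_\infty\in\mathbb R^N$ and a set $R$ with Lebesgue-null boundary such that, with $\pi=P_0(R)$:*

*(a) at every $g\in R$, some $v_j$ with $j\le N$ is $\alpha$-similar to $0$;*

*(b) $\pi\ge\frac1{80}\big(1+\gamma/\ln(eN)\big)^{-1/2}$;*

*(c) $\sum_{j\le N}P_{v_j}(R)\le28\pi/\alpha$ and $P_{v_\infty}(R)\le\pi/m$.*

**The ideal run.** By rescaling, take both $\sigma$ and the learning rate to be $1$. We work in $\mathbb R^N\times\mathbb R$, and any further coordinates get gradient zero. A record is a sequence $z\in\{0,v_1,\dots,v_N,v_\infty\}^K$. A step is in *phase $j$* if exactly $j-1$ gradients were released before it.

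Fix $\xi,M>0$, and let $(u,u')$ be the point of the grid $\xi\mathbb Z^N\times\xi\mathbb Z$ nearest to the current iterate. In phase $j$, the ideal run gives record $z$ the gradient
$$(u+z_j,\ u'-Mb_j), \tag{3}$$
where $b_j$ is the integer with binary digits $1Y_1\cdots Y_{j-1}$.

The bits $Y_j$ are defined as follows. Let $\hat g_j$ be the first $N$ coordinates of the $j$-th release, minus the vector $u$ used in that step. Set $Y_j=1$ if this release occurs and $\hat g_j\in R$, and $Y_j=0$ otherwise.

Apart from $z_j$, all terms of (3) are shared by all records, so they do not affect similarity.

**Lemma 6.** *Let $\varepsilon\le1$ and $\delta>0$. There are $\xi$, $M$ and a smooth loss such that, for every test, if the final model is $(\varepsilon,\delta)$-DP, then the vector $(Y_1,\dots,Y_K)$ of the ideal run is $(\varepsilon,5\delta)$-DP.*

## D Proofs

### D.1 Proof of Lemma 1

*One step.* Fix two adjacent lists, and let $F$ belong to their common part. Modify each output law by moving the mass of its term $b$ to $\perp$. This changes the law by at most $\zeta/m$ in total variation. Up to order, the modified laws $Q,Q'$ have densities $(1-\psi)f$ and $(1-\psi)f'$ on $\mathbb R^d$, where
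$$(f,f')=\Big(\frac{F+a}m,\frac{F+a'}m\Big)\quad\text{or}\quad\Big(\frac Fm,\frac{F+a'}{m+1}\Big)$$
for a replacement or an insertion, respectively. In both cases $f$ and $f'$ are within a factor $1+\kappa$ of each other, and
$$\int\frac{(f-f')^2}{\min(f,f')}\le\frac{2V}m. \tag{4}$$
For a replacement, (4) follows from $(a-a')^2\le a^2+a'^2$. For an insertion, the integrand is at most $a'^2/(mF)$ where $f'\ge f$, and at most $f'/m^2$ elsewhere. The integral is then at most $V/m+1/m^2\le2V/m$.

Next consider $\perp$. Both laws give it probability at least $\psi$, and the two probabilities differ by $(1-\psi)|\int(f-f')|$. We have $|\int(f-f')|\le\kappa$. Cauchy–Schwarz and (4) give $(\int(f-f'))^2\le2V/m$. Hence $Q$ and $Q'$ are within a factor $1+\omega\kappa$ everywhere, and
$$\chi:=\int\frac{(Q-Q')^2}{\min(Q,Q')}\le\Big(1-\psi+\frac{(1-\psi)^2}\psi\Big)\frac{2V}m=\frac\rho K .$$

Let $r=Q/Q'$ and $0<\lambda\le(\ln2)/(\omega\kappa)$. Then $\max(1,r)^\lambda\le2$, so Taylor's theorem gives
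$$r^{\lambda+1}\le1+(\lambda+1)(r-1)+\lambda(\lambda+1)\frac{(r-1)^2}{\min(1,r)} .$$
Integrating against $Q'$ yields $\mathbb E_Q\,r^\lambda\le1+\lambda(\lambda+1)\chi\le e^{\lambda(\lambda+1)\rho/K}$. The same holds with $Q$ and $Q'$ exchanged.

*All steps.* Fix the adversary's coins. The last bound holds after every history. So the log-likelihood ratio $\ell$ of the modified transcripts satisfies $\mathbb Ee^{\lambda\ell}\le e^{\lambda(\lambda+1)\rho}$. Choose
$$\lambda=\min\big\{\sqrt{\Lambda/\rho},\ (\ln2)/(\omega\kappa)\big\}.$$
Then $(\lambda+1)\rho+\Lambda/\lambda\le\varepsilon$, and Markov's inequality gives $\Pr(\ell>\varepsilon)\le e^{-\Lambda}$. The modified run is therefore $(\varepsilon,e^{-\Lambda})$-private. Each true transcript law is within $K\zeta/m$ of its modification, which gives the stated $\delta$.

Finally, the KL divergence between the modified transcripts is at most $\rho$, because each step contributes at most $\chi$. Pinsker's inequality bounds the advantage. ∎

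### D.2 Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Fix $g$. Write $x_i=p(g|B_i)$, $y=p(g|B^\star)$ and $F=F_{\mathfrak B}(g)$. Let $\tau_i$ be the count of $B_i$ in $\mathfrak B$, and let $\tau^\star$ be the count of $B^\star$ in $\mathfrak B+B^\star$.

Inserting $B^\star$ raises $\tau_i$ by one for $i$ in some set $I$ and leaves the other counts unchanged. So the increase of $F$ equals $a_1+a_2+b$, where
$$a_1=y\,w(\tau^\star)\mathbf 1\{\tau^\star>t\},\qquad a_2=\sum_{i\in I}x_i\Delta(\tau_i),\qquad b=y\,w(\tau^\star)\mathbf 1\{\tau^\star\le t\}.$$
Clearly $\int b\le w(t)$.

Suppose $\tau^\star=k+1>t$. The other $k$ members of the bin or largest clique of $B^\star$ have $x_i\ge y/\alpha$ and $\tau_i\ge k$. Thus $F\ge k\,y\,w(k)/\alpha$. Since also $a_1\le y$,
$$a_1\le\frac{\alpha\beta}tF,\qquad\frac{a_1^2}F\le\frac{\alpha\beta}t\,y. \tag{5}$$

For the second term, $a_2\le(\beta-1)F$, so $\int a_2^2/F\le(\beta-1)^2|\mathfrak B|$. Cauchy–Schwarz also gives
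$$\frac{a_2^2}F\le\sum_{i\in I}x_i\frac{\Delta(\tau_i)^2}{w(\tau_i)}\le J\sum_{i\in I}\frac{x_i}{\tau_i}. \tag{6}$$
Every batch in $I$ is similar to $B^\star$. Split $I$ into $I_+$, where $y\le x_i\le\alpha y$, and $I_-$, where $y/\alpha\le x_i<y$. Each part is a clique, and under bins counting each part lies in one bin. Hence $\tau_i\ge|I_\pm|$ for $i\in I_\pm$, and (6) is at most $J(\alpha+1)y$.

Now take $a=a_1+a_2$, and use $a^2\le2a_1^2+2a_2^2$ and $\int y=1$. ∎

*Proof of Theorem 1.* Here $w(\tau)=\Pr(G\ge T-\tau)$, which satisfies $w(\tau+1)\le\beta w(\tau)$. We check that $J=T(\beta-1)^2/2$ is valid.

- If $\tau\le T-1$, then $\Delta(\tau)=(\beta-1)w(\tau)$ and $w(\tau)\le1/2$. So $\tau\Delta^2/w\le J$.
- If $\tau=T-1+j$ with $j\ge1$, then $\Delta(\tau)\le\frac12(\beta-1)\beta^{-j}$ and $w(\tau)\ge1/2$. Also $\tau\le Te^{j/T}\le T\beta^{2j}$, because $\beta^T\ge2$. So again $\tau\Delta^2/w\le J$.

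Apply Lemma 2 and then Lemma 1. Both $\kappa$ and $V$ exceed $1/t\ge1/m$. ∎

### D.3 Proof of Lemma 3

We use Nazarov's inequality [13] in the form of [7, Theorem 1]. If $(Y_1,\dots,Y_p)$ is a centered Gaussian vector with all variances at least $s^2>0$, then for all $y\in\mathbb R^p$ and $u>0$,
$$\Pr(Y_j\le y_j+u\ \ \forall j)-\Pr(Y_j\le y_j\ \ \forall j)\le\frac us\big(\sqrt{2\ln p}+2\big).$$

The curve $w=w_h$ satisfies $w(\tau+1)\le4w(\tau)$ and $\Delta^2/w\le9/h^2$. Indeed, $\Delta^2/w$ equals $9w(\tau)$ for $\tau\le2h$. It equals $(2j+1)^2/(jh)^2$ for $\tau=2h+j<3h$, and it vanishes for $\tau\ge3h$.

Lemma 2 therefore applies with $\beta=4$, $J=27/h$ and $t=h$. It gives the stated $\kappa$ and $\zeta$, together with $V\le116\alpha/h$.

Put $n=|\mathfrak B|$ and $A=\ln(e+n/h)$. If $A\ge\gamma/2$, we are done. So assume $A<\gamma/2$, which implies $n/h\le\sqrt\alpha$. By the first inequality in (6),
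$$\int\frac{a_2^2}F\le\frac{9n}{h^2}\le\frac{9\sqrt\alpha}h\le\frac{9\alpha}{h\sqrt\gamma}.$$

It remains to bound $\int a_1^2/F=\mathbb EH$, where $H=a_1^2/(yF)$ and $g\sim p(\cdot|B^\star)$. By (5), $H\le4\alpha/h$. We will show that
$$\Pr\big(H>8\alpha e^{-u}/h\big)\le C(1+u)\sqrt{A/\gamma}\qquad\text{for all }u>0. \tag{7}$$
Integrating (7) against $(8\alpha/h)e^{-u}\,du$ then proves the lemma. The bound is trivial for $u>\gamma/2$, so let $u\le\gamma/2$.

Put $\ell_i=\ln(x_i/y)+\gamma$. These variables are jointly Gaussian, and $\ell_i\sim\mathcal N(\gamma-r_i^2/2,\ r_i^2)$ with $r_i=\|g_{B_i}-g_{B^\star}\|/\sigma$. Let $N_1,N_2,N_3$ count the $\ell_i$ lying in $[0,u]$, $(u,2\gamma]$ and $(2\gamma,\infty)$.

Suppose $H>0$, so that $\tau^\star=k+1$ with $k\ge h$.

- If $N_1<h/2$, then at least $h/2$ other members of the largest clique of $B^\star$ have $\ell_i>u$. Thus $F\ge\frac h2\,ye^uw(k)/\alpha$. Since $w(k+1)^2\le4w(k)$, we get $H\le8\alpha e^{-u}/h$.
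- If $N_2\ge6h$, then $(u,\gamma]$ or $(\gamma,2\gamma]$ contains $3h$ of the $\ell_i$. These batches form a clique, so each has $w(\tau_i)=1$. Thus $F\ge3hye^u/\alpha$, and again $H\le8\alpha e^{-u}/h$.

Since $\mathbb E[x_i/y]=1$, we have $\Pr(\ell_i>2\gamma)\le1/\alpha$. Hence $\Pr(N_3>h)\le n/(\alpha h)\le\gamma^{-1/2}$. The probability in (7) is therefore at most $\gamma^{-1/2}+\Pr(\mathcal E)$, where
$$\mathcal E=\{N_1\ge h/2,\ N_2+N_3\le7h\}.$$

Let $U$ be an auxiliary random set containing each index independently with probability $1/(2h)$. For every $g\in\mathcal E$, the event $\max_{i\in U}\ell_i\in[0,u]$ has probability at least $(1-e^{-1/4})2^{-7}$ over $U$. So
$$\Pr(\mathcal E)\le C\,\Pr\Big(\max_{i\in U}\ell_i\in[0,u]\Big).$$

Now fix a nonempty $U$. If some $i\in U$ has $r_i^2\le\gamma/2$, the probability on the right is at most $\Pr(\ell_i\le\gamma/2)\le e^{-\gamma/16}\le C/\sqrt\gamma$. Otherwise, Nazarov's inequality bounds it by $u\sqrt{2/\gamma}\,(\sqrt{2\ln|U|}+2)$. Jensen's inequality gives $\mathbb E\sqrt{\ln(e+|U|)}\le\sqrt A$, and (7) follows. ∎

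### D.4 Proofs of Lemma 4 and Theorem 2

*Proof of Lemma 4.* Let $F$ be as in Lemma 3, and let $\tilde F$ be the corresponding function for SampledTest. Let $\mathfrak S$ contain each batch of $\mathfrak B$ independently with probability $q$. Conditioning each term of $F_{\mathfrak S}$ on the presence of its batch shows that $\mathbb EF_{\mathfrak S}=q\tilde F_{\mathfrak B}$.

Applying the same identity to $\mathfrak B+B^\star$ gives
$$\tilde F_{\mathfrak B+B^\star}=\frac{(1-q)\,\mathbb EF_{\mathfrak S}+q\,\mathbb EF_{\mathfrak S+B^\star}}q=\tilde F_{\mathfrak B}+\mathbb Ea_{\mathfrak S}+\mathbb Eb_{\mathfrak S},$$
where $a_{\mathfrak S}$ and $b_{\mathfrak S}$ come from Lemma 3 for the pair $(\mathfrak S,B^\star)$. We have $\int\mathbb Eb_{\mathfrak S}\le4^{-h}$ and $\mathbb Ea_{\mathfrak S}\le q(3+4\alpha/h)\tilde F_{\mathfrak B}$. These are the stated $\zeta$ and $\kappa$.

By Cauchy–Schwarz, $(\mathbb Ea_{\mathfrak S})^2\le q\tilde F_{\mathfrak B}\,\mathbb E[a_{\mathfrak S}^2/F_{\mathfrak S}]$. The bound $V$ of Lemma 3 is concave in the list size, and $\mathbb E|\mathfrak S|\le16hm/T$. Hence
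$$\int\frac{(\mathbb Ea_{\mathfrak S})^2}{\tilde F_{\mathfrak B}}\le\frac{Cq\alpha}h\min\left\{1,\sqrt{\frac{\ln(e+16m/T)}\gamma}\right\}\le\frac{C\alpha}{\Gamma T}. \qquad∎$$

*Proof of Theorem 2.* (a) Suppose the simple count is at least $T$. Split the other similar batches according to whether their density is at least that of the seed. Each part forms a clique with the seed, and one part has at least $(T-1)/2$ members. The number kept from this part is binomial with mean at least $6h$. By the Chernoff bound, it is below $3h$ with probability at most $e^{-3h/4}\le\delta$. Otherwise $w_h(\tau)=1$.

Suppose instead that the simple count is at most $T/48$. Then $\tau-1$ is at most a binomial variable with mean at most $h/3$. Since $w_h(\tau)\le4^{\tau-1-2h}$ for all $\tau$, we get $\mathbb Ew_h(\tau)\le e^h4^{-2h}\le\delta$.

(b) Apply Lemmas 4 and 1 with $\Lambda=\ln(2/\delta)\le2L$. The condition $\kappa,V\ge1/m$ holds because $\Gamma\le\alpha$ and $T\le m$.

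For $K\le cK_0$ we have $\rho\le Cc\,\varepsilon^2/L$. So $\rho+2\sqrt{\rho\Lambda}\le\varepsilon/2$ when $c$ is small. Condition (1) gives $\frac32\omega\kappa\Lambda\le\varepsilon/2$. Finally, $K/m\le T\le\delta^{-1/2}$ and $4^{-h}\le\delta^{5/2}$. The additive term is thus at most $\delta/2+(1+e)\delta^2\le\delta$. ∎

### D.5 Proofs of Appendix C

*Proof of Lemma 5.* If $\gamma<1$, take $R=\{g:g_1\le0\}$ and $v_1=0$. Place all other points far out along the positive first axis.

Now let $\gamma\ge1$. Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. Choose $x$ with $\bar\Phi(x)=1/(8N)$. Then $x>1$. From $\bar\Phi(x)\ge\varphi(x+1)\ge\varphi(2x)$ we get $2x^2\ge\ln(eN)$. Put
$$y=\sqrt{x^2+2\gamma},\qquad r=x+y,\qquad v_j=re_j,$$
so that $rx-r^2/2=-\gamma$. Let $R$ be the disjoint union of the sets
$$R_j=\{g:\ x\le g_j\le x+1/r,\ \ g_l<x\text{ for all }l\ne j\}.$$

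(a) On $R_j$, the log-likelihood ratio of $P_{v_j}$ to $P_0$ is $rg_j-r^2/2\in[-\gamma,1-\gamma]\subseteq[-\gamma,\gamma]$.

(b) Since $r\ge2x\ge2$, we have $\varphi(x+1/r)\ge e^{-5/8}\varphi(x)$. Also $(1-\frac1{8N})^{N-1}\ge7/8$. Hence
$$\pi\ge\frac25\cdot\frac{N\varphi(x)}r. \tag{8}$$
Using $\varphi(x)\ge x\bar\Phi(x)$ and $r\le2y$ gives $\pi\ge x/(40y)$. Part (b) follows because $y^2/x^2\le1+4\gamma/\ln(eN)$.

(c) For every $j$, the set $R$ lies in $\{g_j\le x+1/r\}$. Also $y-1/r\ge r/4$ and $\varphi(y)=\varphi(x)/\alpha$. Therefore
$$P_{v_j}(R)\le\bar\Phi(y-1/r)\le\frac4r\,\varphi(y)e^{y/r}\le\frac{4e\,\varphi(x)}{\alpha r}.$$
By (8), the sum over $j$ is at most $10e\pi/\alpha\le28\pi/\alpha$. Finally, place $v_\infty$ far out along the positive first axis. ∎

*Proof of Lemma 6.* In a step of the ideal run, let $Z'$ be the last coordinate of the noise. Let $\hat g$ be the first $N$ coordinates of the noisy gradient, minus $u$. All distances below are in the sup norm. Call the step *bad* if one of the following holds:

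- $|Z'|>M/4$;
- $\hat g$ is within $\xi$ of the boundary of $R$;
- the iterate that would result from passing is farther than $(1-\xi)\xi/2$ from the grid.

As $M\to\infty$ and $\xi\to0$, the conditional probability of each event tends to zero, uniformly over datasets and histories. For the second event, $\hat g$ has finitely many possible means and the boundary is a closed null set. For the third, some unit-variance Gaussian coordinate must fall in a $\xi$-periodic set of relative length $\xi$. Choose $M$ and $\xi<M/4$ so that a bad step occurs in the run with probability at most $\delta$.

Suppose no step is bad. By (3), after the $j$-th release the nearest grid point $(u,u')$ is within $\xi$ of $(-\hat g_j,\ Mb_j-Z')$. So $b_j$ is the integer nearest to $u'/M$, and $Y_j=\mathbf 1\{-u\in R\}$. Before the first release the grid point is $0$, a case recognized by that nearest integer being $0$.

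The grid point therefore determines the phase and all earlier bits. Hence (3) is a function $G_z(v)$ of the record $z$ and the grid point $v$ alone. Set $G_z(v)=0$ at grid points that encode no valid phase.

Let $\chi$ be a smooth function supported in $(-\xi/2,\xi/2)^{N+1}$ and equal to $1$ near the closed cube of radius $(1-\xi)\xi/2$. Define
$$\mathcal L(\theta,z)=\sum_{v\in\xi\mathbb Z^{N+1}}\chi(\theta-v)\,\langle G_z(v),\theta-v\rangle .$$
This loss is smooth. With shared randomness, PD-SGD on $\mathcal L$ agrees with the ideal run unless a bad step occurs. So a fixed function of the final model equals $(Y_1,\dots,Y_K)$ with probability at least $1-\delta$. It follows that this vector is $(\varepsilon,(2+e^\varepsilon)\delta)$-DP. ∎

### D.6 Proof of Theorem 3

Use Lemma 5 with $N=\lfloor m/(2T)\rfloor$, which gives $\pi\ge c/\Gamma$. Take the loss of Lemma 6, and suppose some faithful test makes the final model $(\varepsilon,\delta)$-DP. Then $Y$ is $(\varepsilon,5\delta)$-DP in the ideal run. We show that $K\le CK_0$.

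**Datasets.** Put
$$s=\Big\lceil\frac L{4\varepsilon}\Big\rceil,\qquad k=\Big\lceil\frac{512(28T/\alpha+1)}s\Big\rceil,\qquad n=ks .$$
By (1), $n\le15000\,T/\alpha$. A matrix $X\in\{0,1\}^{k\times K}$ defines a dataset with three kinds of records.

- For each row $i$, there are $s$ copies of the record with $z_j=0$ if $X_{ij}=1$ and $z_j=v_\infty$ otherwise.
- For each $l\le N$, there are $T$ copies of the constant record $v_l$.
- All remaining records are the constant record $v_\infty$.

Since $m\ge CT$, we have $n\le m/2$, and there are at least $T$ records of the third kind. Write $\nu=n\pi/m$ and $W=K\nu$, and let $f_j$ be the mean of column $j$ of $X$.

**Consequences of faithfulness.** Fix $X$ and condition on the outputs before a step in phase $j$.

At least half of the seeds belong to a group of at least $T$ identical gradients. So the step releases a gradient with probability at least $1/8$.

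By Lemma 5(a), a seed with $z_j=0$ and $\hat g\in R$ has clique count at least $T$. Together with Lemma 5(c), this gives
$$\frac{\nu f_j}4\ \le\ \Pr(\text{the step releases a gradient with }\hat g\in R)\ \le\ \nu\Big(f_j+\frac1{512}\Big)\le2\nu .$$

Each phase lasts at most $8$ steps in expectation. By Markov's inequality, each phase $j\le K':=\lceil K/16\rceil$ contains a step with probability at least $1/2$. Summing over steps, we obtain
$$\frac{\nu f_j}8\le\mathbb E[Y_j\mid X]\le8\nu\Big(f_j+\frac1{512}\Big)\qquad(j\le K'). \tag{9}$$
Moreover, $A=\sum_jY_j$ satisfies
$$\mathbb E[e^{\lambda A}\mid X]\le\exp\big(2W(e^\lambda-1)\big)\qquad(\lambda\ge0). \tag{10}$$

**Some row is correlated with the output.** Draw $p_1,\dots,p_K$ independently with density $1/(p(1-p)\ln511)$ on $[\frac1{512},\frac12]$. Given these values, draw $X_{ij}\sim\mathrm{Bernoulli}(p_j)$ independently. Define
$$S_i=\sum_{j\le K'}Y_j(X_{ij}-p_j),\qquad\phi_j(p)=\mathbb E[Y_j\mid p_j=p].$$
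The function $\phi_j$ is a polynomial. Differentiating the probability of column $j$ gives
$$p(1-p)\,\phi_j'(p)=\mathbb E\Big[Y_j\sum_i(X_{ij}-p)\ \Big|\ p_j=p\Big].$$
By (9), $\phi_j(\frac12)\ge\nu/16$ and $\phi_j(\frac1{512})\le\nu/32$. Hence
$$\sum_i\mathbb ES_i=\sum_{j\le K'}\frac{\phi_j(1/2)-\phi_j(1/512)}{\ln511}\ge2^{-12}W .$$

Put $\mu=2^{-14}W/k$, and fix a row $i$ with $\mathbb ES_i\ge4\mu$. Assume for now that $\mu\ge1$. Since $S_i\le A$,
$$S_i\le\mu+4W\,\mathbf 1\{S_i>\mu\}+(A-4W)_+ .$$
By (10), $\mathbb E(A-4W)_+\le\mathbb Ee^{A-4W}\le1$. Taking expectations gives
$$\Pr(S_i>\mu)\ge2^{-15}/k. \tag{11}$$

**Privacy limits this correlation.** Form $X'$ by redrawing row $i$ with the same values $p_j$. Let $Y'$ be the output on $X'$, and put $S'=\sum_{j\le K'}Y'_j(X_{ij}-p_j)$.

Given the $p_j$, the original row $i$ is independent of $Y'$. For $0\le\lambda\le1$, Hoeffding's lemma and (10) give
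$$\mathbb Ee^{\lambda S'}\le\exp\big(2W(e^{\lambda^2/8}-1)\big)\le e^{W\lambda^2/2}.$$
Taking $\lambda=\mu/W$ yields $\Pr(S'>\mu)\le\exp(-2^{-29}W/k^2)$.

The datasets of $X$ and $X'$ differ in at most $s$ records, and $e^{s\varepsilon}\le e\,\delta^{-1/4}$. Apply group privacy conditionally on $(p,X,X')$, and then average. With (11), this gives
$$\frac{2^{-15}}k\le e\,\delta^{-1/4}\Big(\exp(-2^{-29}W/k^2)+5s\delta\Big).$$
Because $\delta\le T^{-2}$ and $T$ is large by (1), we have $5e\,ks\,\delta^{3/4}\le75000\,e\,T^{-1/2}\le2^{-16}$. So the second term on the right is at most half of the left side. Taking logarithms,
$$W\le Ck^2(1+L+\ln k)\le Ck^2L,$$
where we used $k\le15000\,\delta^{-1/2}$. If $\mu<1$, the same bound on $W$ holds trivially.

In both cases,
$$K=\frac{Wm}{n\pi}\le\frac{C\,nLm}{s^2\pi}\le C\,\frac{\Gamma\,\varepsilon^2mT}{\alpha L}=CK_0 . \qquad∎$$
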